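# A SHORT PROOF OF THE COMPLEXITY BOUND FOR THE ADAPTIVE GONZAGA–KARAS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzaga and Karas gave a variant of Nesterov's method that replaces the Lipschitz constant by line searches and estimates the convexity parameter adaptively. We give a short elementary proof of its $O(1/k^2)$ bound under their assumptions: a convex objective with Lipschitz gradient and a bounded initial level set. The constant printed in their report lacks a factor, which we restore. If the gradient steps also satisfy an Armijo condition with parameter $1/2$, the existence of a minimizer can replace the level set assumption.

## 1. Introduction.

Consider the problem

$$(P)\qquad \text{minimize } f(x),\quad x\in\mathbb R^n,$$

for a differentiable function $f$ that attains its minimum $f^*$ at a point $x^*$. Throughout, $L>0$ and $\mu^*\ge 0$ are constants such that, for all $x,y\in\mathbb R^n$,

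$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\| \tag{1.1}$$

and

$$f(x)\ge f(y)+\nabla f(y)^T(x-y)+\frac{\mu^*}{2}\|x-y\|^2. \tag{1.2}$$

Nesterov's method [7, 8] reduces the error in (P) to $O(1/k^2)$ in $k$ iterations, with parameters computed from $L$ and $\mu^*$. Gonzaga and Karas [4] obtain these parameters from a line search and a quadratic equation, without knowing $L$. They also replace $\mu^*$ by an optimistic estimate, which is lowered whenever one of two tests calls for it.

Their main theorem [4, Theorem 4.5] says that the optimal rate survives these changes. We prove it in the form

$$f(x^k)-f^*\le \frac{8\beta^2QL(L+\gamma_0)}{(\beta-1)^2(\gamma_0-\mu^*)\,k^2}. \tag{1.3}$$

Here $\gamma_0>\mu^*$ and $\beta>1$ are inputs of the method, and $Q$ is half the squared diameter of the initial level set, which is assumed bounded.

The statement printed in [4] has no factor $\gamma_0-\mu^*$ in the denominator. It follows from (1.3) when $\gamma_0-\mu^*\ge1$, but it is false in general, as Section 4 shows. The argument of [4] in fact leads to (1.3), for $\beta\le10$. Our proof covers every $\beta>1$.

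Several later works are related. Gonzaga, Karas and Rossetto [6] treat constrained problems by a geometric analysis. Drusvyatskiy, Fazel and Roy [3] and Nesterov, Gasnikov, Guminov and Dvurechensky [9] study similar line search methods with a fixed, valid convexity parameter. Barré and d'Aspremont [2] allow decreasing overestimates of that parameter, in a method that uses $L$. Our numbering and comparisons refer to the report [4]; we have not examined the proofs in its journal version [5] or in [6].

**Structure of the proof.** The proof in [4] passes through eleven preliminary statements. It studies the minimum of a combination of two quadratics as a function of the weight, treats a degenerate case, and proves concavity by Danskin's theorem. It then locates the weight by comparison with Nesterov's parameters.

We need none of this analysis. Once the equation for the weight is written with nonnegative terms only, three steps remain.

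- Comparing its sides at $0$ and $1$ gives a root, and dropping one term shows that every root in $[0,1]$ is large.
- Expanding a square bounds the error by a multiple of a scalar $\lambda_k$ generated by the method.
- An induction gives $\lambda_k=O(1/k^2)$: after a small weight $\lambda_k$ is already small, and a large weight contracts it.

Reading the size of the weight directly from its equation is done in [9, Theorems 1 and 5], for a fixed convexity parameter. The invariant in the second step is that of [4, Lemma 4.2], which we reprove in the potential function form described in [1, 10]. The comparison of weights with a multiple of $1/(k+1)$ in the third step is a familiar device. Our contribution is to reduce the whole adaptive theorem to these three steps. The only outside fact used is the standard consequence of (1.1)

$$f(x)\le f(y)+\nabla f(y)^T(x-y)+\frac L2\|x-y\|^2. \tag{1.4}$$

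**Structure of the paper.** Section 2 states the algorithm and Section 3 contains the complete proof. Section 4, on which the proof does not depend, discusses the constant and the hypotheses.

## 2. Description of the algorithm.

The following is Algorithm 4.1 of [4]. We call the initial estimate $\mu_{-1}$, so that in the analysis $\mu_k$ always means the value left by the two tests of iteration $k$.

**Algorithm 2.1.** *The adaptive Gonzaga–Karas method.*

Data: $x^0=v^0\in\mathbb R^n$, $\gamma_0>\mu^*$, $\beta>1$, $\mu_{-1}\in[\mu^*,\gamma_0)$.

For $k=0,1,\dots$:

1. Choose $y^k=x^k+\theta_k(v^k-x^k)$, with $\theta_k\in[0,1]$, satisfying (2.1).
2. Set $g^k=\nabla f(y^k)$. If $g^k=0$, stop: $y^k$ solves (P).
3. Choose $x^{k+1}=y^k-\nu_kg^k$, with $\nu_k>0$, whose decrease $\delta_k=f(y^k)-f(x^{k+1})$ satisfies (2.2).
4. (First test.) Set $\mu_k=\mu_{k-1}$. If $\gamma_k-\mu^*<\beta(\mu_k-\mu^*)$, replace $\mu_k$ by $\max\{\mu^*,\mu_k/10\}$.
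5. (Second test.) Set $\tilde\mu=\|g^k\|^2/(2\delta_k)$. If $\mu_k>\tilde\mu$, replace $\mu_k$ by $\max\{\mu^*,\tilde\mu/10\}$.
6. Let $\alpha_k\in[0,1]$ be a root of (2.3), and set

$$\gamma_{k+1}=(1-\alpha_k)\gamma_k+\alpha_k\mu_k,\qquad 
v^{k+1}=\frac{(1-\alpha_k)\gamma_kv^k+\alpha_k(\mu_ky^k-g^k)}{\gamma_{k+1}}.$$

**The line searches.** We require

$$f(y^k)\le f(x^k),\qquad \nabla f(y^k)^T(v^k-y^k)\ge0, \tag{2.1}$$

$$\delta_k\ge\frac{\|g^k\|^2}{4L}. \tag{2.2}$$

The adaptive method uses its authors' own rule for $\theta_k$ [4, Sections 2.1 and 5]. That rule asks for $f(y^k)\le f(x^k)$, together with $\theta_k=1$ or $\nabla f(y^k)^T(v^k-x^k)\ge0$, and so it implies (2.1). Condition (2.2) is their standing assumption on the gradient step. Both conditions can be met: a minimizer of $f$ on the segment $[x^k,v^k]$ satisfies (2.1), and $\nu_k=1/L$ gives (2.2) by (1.4).

**Choice of the weight.** Put $\gamma(\alpha)=(1-\alpha)\gamma_k+\alpha\mu_k$ and

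$$a_k=f(x^k)-f(y^k),\qquad b_k=\gamma_k\Big((g^k)^T(v^k-y^k)+\frac{\mu_k}{2}\|v^k-y^k\|^2\Big).$$

The equation for $\alpha_k$ is

$$\frac{\alpha^2}{2}\|g^k\|^2=\gamma(\alpha)\,\delta_k+(1-\alpha)\big(\gamma(\alpha)\,a_k+\alpha\, b_k\big). \tag{2.3}$$

*Remark.* Collecting powers of $\alpha$ gives $A\alpha^2+B\alpha+C=0$, where

$$\begin{aligned}
A&=b_k+\tfrac12\|g^k\|^2+(\mu_k-\gamma_k)a_k,\\
B&=(\mu_k-\gamma_k)\big(f(x^{k+1})-f(x^k)\big)+\gamma_ka_k-b_k,\\
C&=\gamma_k\big(f(x^{k+1})-f(x^k)\big).
\end{aligned}$$

This is equation (2.2) of [4], which is derived there by equating formula (2.17) to $f(x^{k+1})$. The printed coefficients have two misprints: the square in $b_k$ is missing, and $f(x^{k+1})+f(x^k)$ appears in $B$. The weight in [4] is the largest root in $[0,1]$. Our proof allows any root in that interval.

## 3. Analysis of the algorithm.

All statements refer to quantities produced before the algorithm stops, if it does. We begin with the weight.

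**Lemma 3.1.** *Algorithm 2.1 is well defined, neither test increases $\mu_k$, and*

$$\mu^*\le\mu_k\le\gamma_{k+1}\le\gamma_k,\qquad 0<\gamma_{k+1}\le2L\alpha_k^2 .$$

*Proof.* Assume inductively that $\gamma_k>0$ and $\mu^*\le\mu_{k-1}\le\gamma_k$. By (1.2), $\delta_k\le(\nu_k-\mu^*\nu_k^2/2)\|g^k\|^2$. Hence $2\mu^*\delta_k\le\|g^k\|^2$, that is, $\mu^*\le\tilde\mu$. So neither test increases $\mu_k$, and the tests leave $\mu^*\le\mu_k\le\tilde\mu$. By (2.1), $a_k,b_k\ge0$.

At $\alpha=0$ the left side of (2.3) is zero and the right side is positive. At $\alpha=1$ the left side is $\tilde\mu\delta_k$ and the right side is $\mu_k\delta_k\le\tilde\mu\delta_k$. Thus a root $\alpha_k\in[0,1]$ exists, and it can equal $1$ only if $\mu_k=\tilde\mu>0$. It follows that $\gamma_{k+1}$ is positive and lies in $[\mu_k,\gamma_k]$.

Dropping the last term of (2.3) and using (2.2), we get

$$\frac{\alpha_k^2}{2}\|g^k\|^2\ge\gamma_{k+1}\delta_k\ge\frac{\gamma_{k+1}}{4L}\|g^k\|^2 ,$$

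which is the remaining inequality. □

Next we compare the error with $\gamma_k-\mu^*$, under the hypothesis made in [4].

**Hypothesis.** The level set $\{x\mid f(x)\le f(x^0)\}$ has finite diameter $D$. We write $Q=D^2/2$.

**Notation.** Let

$$E_k=f(x^k)-f^*+\frac{\gamma_k}{2}\|v^k-x^*\|^2,\qquad K=\frac{L+\gamma_0}{\gamma_0-\mu^*}\,Q\ \ge Q .$$

Let also $\lambda_k=\gamma_k-\mu^*$ and $m_k=\mu_k-\mu^*$. By Lemma 3.1 and step 6,

$$0\le m_k\le\lambda_k,\qquad \lambda_{k+1}=(1-\alpha_k)\lambda_k+\alpha_km_k. \tag{3.1}$$

**Lemma 3.2.** *Under the Hypothesis, $E_k\le K\lambda_k$ for all $k\ge0$.*

*Proof.* Write $\alpha=\alpha_k$, $g=g^k$, $w=v^k-y^k$, $u=x^*-y^k$ and $s=(1-\alpha)\gamma_k$. Step 6 reads $\gamma_{k+1}=s+\alpha\mu_k$ and $\gamma_{k+1}(v^{k+1}-y^k)=sw-\alpha g$. Using $s^2=s\gamma_{k+1}-\alpha s\mu_k$ and then (2.3),

$$\frac12\|sw-\alpha g\|^2=\frac{s\gamma_{k+1}}2\|w\|^2-\alpha(1-\alpha)b_k+\frac{\alpha^2}2\|g\|^2
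=\gamma_{k+1}\Big(\frac s2\|w\|^2+\delta_k+(1-\alpha)a_k\Big).$$

Therefore

$$\begin{aligned}
\frac{\gamma_{k+1}}2\|v^{k+1}-x^*\|^2&=\frac{\|sw-\alpha g\|^2}{2\gamma_{k+1}}-(sw-\alpha g)^Tu+\frac{s+\alpha\mu_k}2\|u\|^2\\
&=\delta_k+(1-\alpha)a_k+\frac s2\|w-u\|^2+\alpha\Big(g^Tu+\frac{\mu_k}2\|u\|^2\Big).
\end{aligned}$$

Add $f(x^{k+1})-f^*$ to both sides, note that $w-u=v^k-x^*$, and apply (1.2):

$$\begin{aligned}
E_{k+1}&=(1-\alpha)E_k+\alpha\Big(f(y^k)+g^Tu+\frac{\mu_k}2\|u\|^2-f^*\Big)\\
&\le(1-\alpha)E_k+\alpha\, m_k\,\frac{\|y^k-x^*\|^2}{2}.
\end{aligned}\tag{3.2}$$

By (2.1) and (2.2), $f(y^k)\le f(x^0)$, so $\|y^k-x^*\|^2/2\le Q\le K$. Comparing (3.2) with (3.1), we see that $E_k\le K\lambda_k$ implies $E_{k+1}\le K\lambda_{k+1}$. To start the induction, (1.4) gives $E_0\le(L+\gamma_0)\|x^0-x^*\|^2/2\le K\lambda_0$. □

It remains to bound $\lambda_k$.

**Lemma 3.3.** *Let $c=1-1/\beta$ and $t_k=8L/(ck)^2$. Then $\lambda_k\le t_k$ for all $k\ge1$.*

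*Proof.* Let $r_k=\max\{1/\beta,\,1/(2k+2)\}$. We show by induction that

$$\lambda_k\le t_k\qquad\text{and}\qquad m_k\le r_kt_k .$$

Both hold for $k=1$, since $m_1\le\lambda_1\le2L\le t_1/4$ by Lemma 3.1. Assume them for some $k\ge1$.

If $c\alpha_k\le2/(k+1)$, then Lemma 3.1 gives $\lambda_{k+1}\le2L\alpha_k^2\le t_{k+1}$. Otherwise, since $1-r_k\ge c\,(2k+1)/(2k+2)$, we obtain from (3.1)

$$\lambda_{k+1}\le\big(1-\alpha_k(1-r_k)\big)t_k\le\Big(1-\frac{2k+1}{(k+1)^2}\Big)t_k=t_{k+1}.$$

The first test ensures $m_{k+1}\le\max\{\lambda_{k+1}/\beta,\ m_k/10\}$, and the second test preserves this. Both entries of the maximum are at most $r_{k+1}t_{k+1}$, because $1/\beta\le r_{k+1}$, $r_k\le2r_{k+1}$ and $t_k\le4t_{k+1}$. □

The complexity bound is now immediate.

**Theorem 3.4.** *Assume (1.1), (1.2) and the Hypothesis. For any $\gamma_0>\mu^*\ge0$ and $\beta>1$, the iterates of Algorithm 2.1 satisfy, for all $k\ge1$,*

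$$f(x^k)-f^*\le \frac{8\beta^2QL(L+\gamma_0)}{(\beta-1)^2(\gamma_0-\mu^*)\,k^2}.$$

*Proof.* By Lemmas 3.2 and 3.3, $f(x^k)-f^*\le E_k\le K\lambda_k\le Kt_k$. □

In particular, $O(1/\sqrt\varepsilon)$ iterations bring the error below $\varepsilon$.

## 4. More on the constant and the hypotheses.

**The factor $\gamma_0-\mu^*$.** This factor cannot be omitted. Take $n=1$, $f(x)=Lx^2/4$, $x^0=1$, $\mu^*=\mu_{-1}=0$, $\gamma_0=L$, $\beta=2$ and $\nu_0=1/L$. Then $Q=2$, $x^1=1/2$ and $f(x^1)-f^*=L/16$. The bound printed in [4] equals $128L^2$ at $k=1$, so it fails for $L<1/2048$. The slip is in [4, Lemma 4.3], whose statement contains a factor $\lambda_0$ that its proof does not produce.

**The range of $\beta$.** The proof of [4, Lemma 4.4] uses $m_k\le\lambda_k/\beta$. One division by $10$ guarantees this only for $\beta\le10$. In that range our Lemma 3.3 is shorter still: one may take $r_k=1/\beta$ and omit the induction on $m_k$.

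**Unbounded level sets.** The Hypothesis served only to bound $\|y^k-x^*\|$. For common step length rules, $E_k$ does this by itself. A similar bound on $y^k$ through $x^k$ and $v^k$ appears in [2, Lemma 2.5] for strongly convex functions.

**Corollary 4.1.** *Assume (1.1) and (1.2), and let $x^*$ be any minimizer of $f$. Suppose that the steps of Algorithm 2.1 also satisfy the Armijo condition $\delta_k\ge\nu_k\|g^k\|^2/2$, as $\nu_k=1/L$ does. Then the bound of Theorem 3.4 holds without the Hypothesis, with $Q=\|x^0-x^*\|^2/2$.*

*Proof.* By convexity, $(g^k)^T(y^k-x^*)\ge f(y^k)-f^*\ge\delta_k$. This gives the standard estimate

$$\|x^{k+1}-x^*\|^2\le\|y^k-x^*\|^2-2\nu_k\delta_k+\nu_k^2\|g^k\|^2\le\|y^k-x^*\|^2 .$$

Define $K$ with the new $Q$, and let $\mathcal B=\{x\mid\|x-x^*\|^2/2\le K\}$. We show by induction that $x^k\in\mathcal B$ and $E_k\le K\lambda_k$. For $k=0$ these follow from $K\ge Q$ and (1.4).

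If they hold for $k$, then $\gamma_k\|v^k-x^*\|^2/2\le E_k\le K\gamma_k$, so $v^k\in\mathcal B$. Hence $y^k\in\mathcal B$, and then $x^{k+1}\in\mathcal B$. Inequality (3.2), which does not use the Hypothesis, gives $E_{k+1}\le K\lambda_{k+1}$. Lemma 3.3 finishes the proof. □

**Nesterov's choice of $\theta_k$.** For a fixed convexity parameter, [4] also considers replacing the line search (2.1) by

$$\theta_k=\frac{\alpha_N\gamma_k}{\gamma_k+\alpha_N\mu^*},\qquad\text{where } \alpha_N\in(0,1)\text{ solves } 2L\alpha_N^2=\gamma(\alpha_N).$$

Theorem 3.4 holds for this rule too, provided $\mu_{-1}=\mu^*$ and $\alpha_k$ is the largest root of (2.3) in $[0,1]$.

To see this, put $\sigma=(g^k)^T(v^k-x^k)$. Convexity gives $a_k\ge-\theta_k\sigma$, and by definition $b_k\ge\gamma_k(1-\theta_k)\sigma$. Hence

$$\gamma(\alpha_N)a_k+\alpha_Nb_k\ge\big(\alpha_N\gamma_k-\theta_k(\gamma_k+\alpha_N\mu^*)\big)\sigma=0 .$$

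By (2.2), the left side of (2.3) is then at most the right side at $\alpha_N$. The comparison at $\alpha=1$ is unchanged, so $\alpha_k\ge\alpha_N$ and $0<\gamma_{k+1}\le\gamma(\alpha_N)\le2L\alpha_k^2$. Thus Lemma 3.1 remains true, and with it Lemma 3.3. Lemma 3.2 also remains true, since (3.2) does not use the signs of $a_k$ and $b_k$, and its last term now vanishes.

## REFERENCES

[1] N. Bansal and A. Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

[2] M. Barré and A. d'Aspremont. Polyak steps for adaptive fast gradient method. arXiv:1906.03056, 2019.

[3] D. Drusvyatskiy, M. Fazel, and S. Roy. An optimal first order method based on optimal quadratic averaging. arXiv:1604.06543, 2016.

[4] C. C. Gonzaga and E. W. Karas. Optimal steepest descent algorithms for unconstrained convex problems: fine tuning Nesterov's method. Technical report, Federal University of Santa Catarina, 2008. Available at Optimization Online.

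[5] C. C. Gonzaga and E. W. Karas. Fine tuning Nesterov's steepest descent algorithm for differentiable convex programming. *Mathematical Programming*, 138:141–166, 2013.

[6] C. C. Gonzaga, E. W. Karas, and D. R. Rossetto. An optimal algorithm for constrained differentiable convex optimization. *SIAM Journal on Optimization*, 23:1939–1955, 2013.

[7] Y. Nesterov. A method for unconstrained convex minimization problem with the rate of convergence $O(1/k^2)$. *Doklady AN SSSR*, 269:543–547, 1983.

[8] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course.* Kluwer Academic Publishers, Boston, 2004.

[9] Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. arXiv:1809.05895, 2018.

[10] A. C. Wilson, B. Recht, and M. I. Jordan. A Lyapunov analysis of momentum methods in optimization. arXiv:1611.02635, 2016.
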